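\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Storage Needed to Minimize Data-Read under Functional Repair from Arbitrary Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study storage systems in which any $k$ of $n$ nodes determine the data and a failed node is rebuilt from \emph{any} $d$ others, with $2\le k\le d$. The cut-set bound limits how little each helper can read. Shah showed that exact-repair minimum-bandwidth codes cannot meet this limit when $d<n-1$. We ask how much additional storage it takes to meet it when repair is functional.

We prove a lower bound on the storage for every $n\ge d+2$, valid for non-linear codes and adaptive reading, and show that linear codes attain it exactly whenever $n\ge 8d^2/5$. It follows that the read limit can be met for all $n$ with less than $e/(e-1)$ times the minimum-bandwidth storage, and that no smaller constant works for all $d$. In comparison, exact repair with data-independent read positions needs the factor $(n-1)/d$. We also show that, for all $n$, every point of the cut-set tradeoff can be attained with the read equal to the download, if the storage is doubled. The codes tolerate an unlimited number of repairs with a fixed, sufficiently large, field and node size. They are obtained by existence arguments.
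\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a file of $B$ symbols is spread over $n$ nodes, each holding $\alpha$ symbols, so that any $k$ nodes determine the file. When a node fails, its replacement obtains $\beta$ symbols from each of $d$ other nodes, called helpers. The system has no say in which nodes are available, so every set of $d$ helpers must work. Throughout, $2\le k\le d\le n-1$. Dimakis et al.~\cite{dimakis} proved the cut-set bound
\begin{equation}\label{eq:cutset}
B\le\sum_{i=0}^{k-1}\min\{\alpha,(d-i)\beta\}.
\end{equation}
It is achievable under \emph{functional} repair, where the replacement may store data different from what was lost~\cite{dimakis,wu}. Whatever the storage, \eqref{eq:cutset} implies
\begin{equation}\label{eq:read}
\beta\ge B/c,\qquad\text{where } c=kd-\binom{k}{2}.
\end{equation}
The least storage at which \eqref{eq:cutset} permits equality in \eqref{eq:read} is $\alpha=d\beta$. This is the minimum-bandwidth (MBR) point.

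In these results $\beta$ counts the symbols \emph{downloaded}, and a helper may have to read everything it stores in order to compute them. In this paper $\beta$ counts the symbols \emph{read}. Shah~\cite{shah} proved that the two measures differ: when $d<n-1$, no exact-repair code with $\alpha=d\beta$ meets \eqref{eq:read} for the read. This leaves two questions. What takes the place of the MBR point when the cost is the read? And how far can the tradeoff between storage and read be from \eqref{eq:cutset}?

We work in the functional-repair model in which \eqref{eq:cutset} was derived. The file is uniform on $B$ symbols from an alphabet of size $q$. A \emph{history} is any finite sequence of repairs, each specified by a failed node and $d$ helpers. The replacement reads at most $\beta\le\alpha$ stored symbols at each helper and stores any function of them. The other nodes do not change. The positions read, this function, and the decoder may depend on the history so far. The positions may also depend on values read earlier in the same repair, which we call \emph{adaptive} reading. A \emph{code} is such a scheme under which, after every history, any $k$ nodes determine the file. A code with $B=c\beta$ minimizes the read and the download at once.

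To state the answer to the first question, let $n\ge d+2$, put $L=n-d$, and define
\begin{equation}\label{eq:theta}
\theta(f)=\max_{s\in\{0,1,2,\ldots\}}\frac{s\,\big(2L-(s+1)f\big)}{L(L-1)}\qquad(f\ge1).
\end{equation}
This is the least average pairwise intersection of $L$ sets of measure $1$ in a space of measure $f$. Let $\lambda_{n,d}\ge d$ and $\lambda_d>d$ be the solutions of
\begin{equation}\label{eq:lambda}
\sum_{j=0}^{d-1}\theta(\lambda_{n,d}-j)=1,\qquad\qquad \sum_{j=0}^{d-1}\frac1{\lambda_d-j}=1.
\end{equation}
We show that every code with $B=c\beta$ has $\alpha\ge\lambda_{n,d}\beta$ (Theorem~\ref{thm:converse}). We then show that linear codes attain equality whenever $n-d>(d-1)\lambda_d$, and in particular whenever $n\ge8d^2/5$ (Theorem~\ref{thm:ach}). In this range the minimum-read point is therefore exactly
\[
(\alpha,\beta)=\frac Bc\,(\lambda_{n,d},\,1).
\]
The numbers $\lambda_{n,d}$ are at most $\lambda_d$ and tend to it as $n$ grows. Consequently, a rational ratio $\alpha/\beta$ allows \eqref{eq:read} to be met for \emph{every} $n$ if and only if it is at least $\lambda_d$. Moreover,
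\begin{equation}\label{eq:e}
\frac{e}{e-1}\,d-1<\lambda_d<\frac{e}{e-1}\,d .
\end{equation}
Thus $59\%$ more storage than at the MBR point is enough, however many nodes there are. Exact repair, with read positions that do not depend on the data, needs $\alpha\ge(n-1)\beta$. For $n=12$ and $d=3$, for instance, the MBR point has $\alpha=3\beta$. Minimizing the read takes $\alpha=3.75\beta$ under functional repair and $\alpha=11\beta$ under such exact repair. For $n-d\le(d-1)\lambda_d$ we do not determine the least ratio in general. We show that it lies between $\lambda_{n,d}$ and $\min\{n-1,\lambda_d\}$.

For the second question, we show that every point allowed by \eqref{eq:cutset} can be attained for the read, for every $n$, once the storage is doubled (Theorem~\ref{thm:curve}). The smallest factor that works for all parameters thus lies between $e/(e-1)$ and $2$. All our codes need the file to be divided into sufficiently many symbols of a sufficiently large field. Neither requirement depends on the number of repairs.

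Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:converse} proves the lower bound, Section~\ref{sec:codes} gives the codes, and Section~\ref{sec:concl} lists what remains open.

\section{Related Literature}\label{sec:lit}
Under exact repair, codes that meet \eqref{eq:read} for the read with $\alpha=d\beta$ are given in~\cite{rbt} for $d=n-1$. The product-matrix codes of~\cite{pm} meet it for the download for all $d$. Besides the impossibility result quoted above, \cite{shah} modifies these codes so that the read is optimal for the systematic nodes, or for one helper set per node. Fractional repetition codes~\cite{fr} likewise prescribe the helpers. At the minimum-storage end of \eqref{eq:cutset} there is no obstacle, as codes with optimal read exist there for all $d$~\cite{yebarg}.

Under functional repair, repair without computation at the helpers was studied by Shum and Hu~\cite{shumhu}. The closest results to ours are those of Gao and Shum. They attain the whole tradeoff \eqref{eq:cutset} for the read when $d=n-1$~\cite{gs1}. They attain its corner points for smaller $d$ when the \emph{code} selects the helpers, taking the $d$ most recently repaired nodes~\cite{gs2}. Here the helpers are arbitrary, as in~\cite{dimakis,shah}.

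We borrow three ideas. Counting the symbols that one helper sends to several nodes comes from~\cite{shah}. The way we count them is that of Johnson's bound for constant-weight codes~\cite{johnson}. The passage from disjoint paths to a linear code over a fixed field (Lemma~\ref{lem:linear}) is the method of~\cite{gs1}, which follows the fixed-field result of~\cite{wu}. We include a proof of that lemma because our helper sets and read rules differ.

\section{Impossibility of Minimum Read with Storage below $\lambda_{n,d}\beta$}\label{sec:converse}
We begin with the elementary properties of \eqref{eq:theta} and \eqref{eq:lambda}. Write $h(\lambda)=\sum_{j=0}^{d-1}1/(\lambda-j)$. This function decreases to $0$ and has $h(d)>1$, so $\lambda_d$ is well defined. Comparison with integrals gives $\ln\frac{\lambda+1}{\lambda+1-d}<h(\lambda)<\ln\frac{\lambda}{\lambda-d}$ for $\lambda>d$, which proves \eqref{eq:e}. In particular $\lambda_d<8d/5$. We shall also use the fact that, for integers $\nu$ and $s$,
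\begin{equation}\label{eq:int}
\nu(\nu-1)\ge2s\nu-s(s+1),\quad\text{with equality if }\nu\in\{s,s+1\}.
\end{equation}

\begin{lem}\label{lem:theta}
Let $L=n-d\ge2$. The maximum in \eqref{eq:theta} is attained at $s=\lfloor L/f\rfloor$. The number $\lambda_{n,d}$ is well defined and rational, and
\[
h(\lambda_{n,d})\le1+\frac{d-1}{L},\qquad \lambda_d-\frac{d(d-1)}{L}\le\lambda_{n,d}\le\lambda_d .
\]
\end{lem}
\begin{IEEEproof}
Let $\nu$ be an integer-valued random variable with mean $L/f$. By \eqref{eq:int}, $f\,\E[\nu(\nu-1)]\ge s(2L-(s+1)f)$ for every $s$. Equality holds when $s=\lfloor L/f\rfloor$ and $\nu\in\{s,s+1\}$. This proves the first claim, and shows that $L(L-1)\theta(f)$ is the minimum of $f\,\E[\nu(\nu-1)]$. Jensen's inequality, and the choice of a binomial $\nu$ with parameters $(L,1/f)$, give
\begin{equation}\label{eq:sandwich}
\frac{L/f-1}{L-1}\le\theta(f)\le\frac1f .
\end{equation}

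The function $\theta$ is continuous, equals $1$ at $f=1$, decreases strictly on $[1,L]$, and vanishes for $f\ge L$. Hence $\lambda_{n,d}$ exists and is unique. Fixing the maximizing values of $s$ turns its defining equation into a non-trivial linear equation with integer coefficients, so it is rational.

Summing \eqref{eq:sandwich} over $f=\lambda_{n,d}-j$ gives $1\le h(\lambda_{n,d})\le1+(d-1)/L$. Thus $\lambda_{n,d}\le\lambda_d$. Finally, by the Cauchy--Schwarz inequality,
\[
h(\lambda_{n,d})-1\ge(\lambda_d-\lambda_{n,d})\sum_{j=0}^{d-1}\frac1{(\lambda_d-j)^2}\ge\frac{\lambda_d-\lambda_{n,d}}d,
\]
which gives the remaining bound.
\end{IEEEproof}

The following terms are used in the rest of the paper. Each node starts with an \emph{initial version}, and each repair creates a new \emph{version} of the failed node. The latest version of a node is \emph{current}. The $d$ versions that help to create $w$ are its \emph{parents}, and $w$ is their \emph{child}. A stored symbol is identified by its version and its position. We write $S(w)$ for the set of symbols read in creating $w$, with $S(w)=\emptyset$ if $w$ is initial. The \emph{overlap} of two versions is $\ov(x,w)=|S(x)\cap S(w)|$.

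The lower bound is quantitative, so it also rules out approaching \eqref{eq:read} with long codes.

\begin{thm}\label{thm:converse}
Let $2\le k\le d\le n-2$. Every code with $\alpha\le\lambda_{n,d}\beta$, possibly non-linear and adaptive, satisfies
\[
B\le c\beta-\frac{\lambda_{n,d}\beta-\alpha}{5d^2}.
\]
In particular, every code with $B=c\beta$ has $\alpha\ge\lambda_{n,d}\beta$.
\end{thm}
\begin{IEEEproof}
There are three steps. The first shows that a version must nearly avoid the symbols read by its parents, and can share only about $\beta$ symbols with any other current version. The second chooses a history in which the former requirement puts much of each helper out of use. The third shows that what is left is too small for the latter requirement.

By adding reads whose results are ignored, we may assume that exactly $\beta$ distinct symbols are read at each helper. Put $\lambda=\lambda_{n,d}$, $\delta=\lambda\beta-\alpha\ge0$ and $\varepsilon=c\beta-B\ge0$. Under adaptive reading the sets $S(w)$ depend on the file, and expectations are taken over the file.

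\emph{Step 1.} Let $x$ and $w$ be non-initial current versions, with $x$ the older. We claim that
\begin{equation}\label{eq:pair}
\E\ov(x,w)\le\begin{cases}\varepsilon&\text{if $x$ is a parent of $w$,}\\ \beta+\varepsilon&\text{otherwise.}\end{cases}
\end{equation}
Extend the history by repairing $k-2$ other nodes in turn. In each of these repairs, include among the helpers $x$, $w$ and the versions already created in the extension. This does not affect $S(x)$ or $S(w)$. Let $K$ consist of $x$, $w$ and the $k-2$ new versions.

Compute the contents of the members of $K$ in order of creation, by querying symbols of versions outside $K$ and never repeating a query. Version $x$ takes $d\beta$ queries. Version $w$ takes $(d-1)\beta-\ov(x,w)$ queries if $x$ is its parent, and $d\beta-\ov(x,w)$ otherwise. The others take at most $\sum_{i=2}^{k-1}(d-i)\beta$ in all. The total is at most $c\beta-\ov(x,w)$ in the first case, and $c\beta+\beta-\ov(x,w)$ in the second.

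Each query, and the decision to stop, is determined by the previous answers. Since $K$ determines the file, the answers form a prefix-free $q$-ary description of it. Their expected number is therefore at least $B$, which proves \eqref{eq:pair}.

\emph{Step 2.} Repair $d$ distinct nodes in turn, including among the helpers of each one all those repaired before it. Call the resulting versions $z_{d-1},\ldots,z_0$, from oldest to youngest, so that $z_j$ is a parent of $z_0,\ldots,z_{j-1}$. Then repair each of the other $L$ nodes from $z_0,\ldots,z_{d-1}$, creating $w_1,\ldots,w_L$. All $n$ of these versions are now current.

Let $U_j$ be the set of symbols of $z_j$ read by at least one of $z_0,\ldots,z_{j-1}$, and put
\[
a_j=j\beta-|U_j|\ge0,\qquad b_j=\sum_{\ell=1}^L|S(w_\ell)\cap U_j| .
\]
By inclusion--exclusion, $\sum_ja_j\le\sum_{i<i'}\ov(z_i,z_{i'})$. Also $\sum_jb_j\le\sum_{i,\ell}\ov(z_i,w_\ell)$. Each pair in these sums consists of a parent and its child, so \eqref{eq:pair} gives
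\begin{equation}\label{eq:ab}
\E\sum_ja_j\le d^2\varepsilon/2,\qquad \E\sum_jb_j\le dL\varepsilon .
\end{equation}

\emph{Step 3.} Put $f_j=\lambda-j$ and $s_j=\lfloor L/f_j\rfloor$. For a symbol $\sigma$, let $\nu(\sigma)$ be the number of $w_1,\ldots,w_L$ that read it. Version $z_j$ has $f_j\beta-\delta+a_j$ symbols outside $U_j$, and the sum of $\nu$ over them is $L\beta-b_j$. Summing \eqref{eq:int} over these symbols gives
\begin{align*}
\sum_\sigma\nu(\sigma)(\nu(\sigma)-1)&\ge2s_j(L\beta-b_j)-s_j(s_j+1)(f_j\beta-\delta+a_j)\\
&=L(L-1)\theta(f_j)\beta+s_j(s_j+1)(\delta-a_j)-2s_jb_j .
\end{align*}
The left sides add up, over $j$, to at most $\sum_{\ell\ne\ell'}\ov(w_\ell,w_{\ell'})$. Let $s=s_{d-1}$, the largest of the $s_j$. Taking expectations and using \eqref{eq:lambda}, \eqref{eq:pair} and \eqref{eq:ab}, we obtain
\[
L(L-1)(\beta+\varepsilon)\ge L(L-1)\beta+s(s+1)\delta-s(s+1)d^2\varepsilon/2-2sdL\varepsilon .
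\]
Here $s\ge1$, since some $\theta(f_j)$ is positive. Also $f_{d-1}\le\lambda_d-d+1\le d$, because $1=h(\lambda_d)\le d/(\lambda_d-d+1)$. Hence $L<(s+1)d$, and each of $L(L-1)$ and $2sdL$ is at most $2s(s+1)d^2$. It follows that $\delta\le\frac92d^2\varepsilon$, which proves the theorem.
\end{IEEEproof}

For comparison, we record what the argument of~\cite{shah} gives for exact repair with data-independent read positions when $\alpha$ is unrestricted. Let $W_i$ be the content of node $i$, measure entropy in symbols, and suppose $B=c\beta$. Equality in the cut-set argument forces $H(W_i)=d\beta$ and $I(W_i;W_j)=\beta$ for $i\ne j$. So the $d\beta$ symbols read in a repair of node $i$ are independent, uniform, and functions of $W_i$.

Suppose that a symbol $b$ of node $z$ is read in repairs of two different nodes $x$ and $y$. Repair $z$ with $x$ and $y$ among the helpers, and let $R_x$ and $R_y$ be the data read from them. Both $R_x$ and $b$ are functions of $W_x$ and also of $W_z$, so $H(R_x,b)\le I(W_x;W_z)=H(R_x)$. Thus $b$ is a function of $R_x$, and likewise of $R_y$. As $H(b)=1$, this contradicts their independence. Hence $\alpha\ge(n-1)\beta$. Equality is attained by letting each node of a product-matrix MBR code~\cite{pm} store its $n-1$ possible repair messages.

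\section{Codes for Arbitrary Helpers}\label{sec:codes}
Step 1 above showed that pairwise overlaps must be small. We first prove that conditions on pairs are also sufficient, for every $k$. We then satisfy these conditions with the least possible storage, and finally use the result at the other points of \eqref{eq:cutset}.

\subsection{From pairwise overlaps to codes}
A \emph{schedule} is a rule that selects $\beta$ of the $\alpha$ positions at each helper, as a function of the history alone. Fix a schedule, a history, and a set $K$ of $k$ current versions. A set $T$ of non-initial versions is \emph{attached} to $K$ if each of its members lies in $K$ or has a child in $T$. Define
\[
\cut(K,T)=|K\setminus T|\,\alpha+\#\{\text{symbols of versions outside $T\cup K$ that are read by members of $T$}\}.
\]

\begin{lem}\label{lem:linear}
Suppose that $\cut(K,T)\ge B$ for every history, every $K$ and every $T$ attached to $K$. Then, for every prime power $q>B(n\alpha+1)^B$, there is a linear code over $\mathbb F_q$ that has file size $B$ and follows the schedule.
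\end{lem}
\begin{IEEEproof}
Form a directed graph on the symbols of all versions, with an arc from each symbol in $S(w)$ to each symbol of $w$. Call a set $Y$ of current symbols \emph{linked} if it is the set of ends of $|Y|$ vertex-disjoint paths starting at initial symbols. Paths of length zero are allowed. We keep every linked set of at most $B$ symbols linearly independent, as linear forms in the file. At the start, an $[n\alpha,B]$ Reed--Solomon code does this. (Taking $T=\emptyset$ shows that $B\le k\alpha$.)

Let a new version $w$ store the product of an $\alpha\times d\beta$ matrix $M$ with the symbols it reads. Let $Y$ be linked after the repair, with $|Y|\le B$. Replacing each symbol of $w$ in $Y$ by its predecessor on its path gives a set of the same size that was linked before the repair. Hence a matrix $M$ that copies these predecessors makes $Y$ independent. So some maximal minor of the coefficient matrix of $Y$ is a non-zero polynomial in the entries of $M$, of degree at most $B$. There are at most $(n\alpha+1)^B$ sets $Y$. The product of their polynomials has degree less than $q$, and we choose an $M$ at which it does not vanish.

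It remains to show that $K$ contains a linked set of size $B$. Let $X$ be a set of symbols meeting every path from an initial symbol to a symbol of $K$. Call a symbol \emph{exposed} if some path from it to a symbol of $K$ avoids $X$ entirely. Let $T$ be the set of versions that contain an exposed symbol. Then $T$ contains no initial version and is attached to $K$. The symbols of $K\setminus T$ are not exposed, so they lie in $X$. A symbol read by a member of $T$ has an arc to an exposed symbol, so it lies in $X$ if its own version is outside $T$. Thus $|X|\ge\cut(K,T)\ge B$, and Menger's theorem completes the proof.
\end{IEEEproof}

A helper has finitely many symbols, so over a long history it must repeat its reads. Overlaps therefore cannot be kept small with \emph{all} earlier versions. We now show that a bounded number of earlier versions is enough.

The \emph{survivors} of a repair are the current versions of the $n-1$ nodes that did not fail. A \emph{chain} is a sequence of versions, each a parent of the next. A version $x$ is \emph{watched} at a repair if there is a chain $x=y_0,\ldots,y_r$ with $0\le r\le k-2$ that ends at a survivor. At most $nd^{k-1}$ versions are watched at any repair. We shall use the following observation twice.
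\begin{quote}
$(*)$ Suppose that the first member of a chain is created before a given repair, and its last member is current at some time after that repair. Then the last member created before the repair is a survivor of it.
\end{quote}
Indeed, that member either ends the chain or serves as a helper in this repair or a later one.

Two non-initial versions $x,w$ are \emph{twins} if they are versions of the same node and $S(x)=S(w)$. This is an equivalence relation, and twins have the same parents. A schedule is \emph{good} if every new version $w$ satisfies:
\begin{itemize}
\item[(G1)] $\ov(x,w)=0$ for every parent $x$ of $w$;
\item[(G2)] $\ov(x,w)\le\beta$ for every $x$ that is watched when $w$ is created and is not a twin of $w$.
\end{itemize}

\begin{lem}\label{lem:fresh}
Under a good schedule, let $T$ be attached to $K$, and put $a=|K\setminus T|$ and $m=k-a$. There are $x_1,\ldots,x_m\in T$ such that each $x_j$ reads at least $(d-a-j+1)\beta$ symbols that belong to versions outside $T\cup K$ and are not read by $x_1,\ldots,x_{j-1}$.
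\end{lem}
\begin{IEEEproof}
Partition $T$ into classes of twins. There are at least $m$ classes, since $T\cap K$ consists of versions of $m$ different nodes. Take the oldest member of each class, and let $x_1,\ldots,x_m$ be the $m$ oldest of these, in order of creation. Every member of $T$ older than $x_j$ is then in the class of one of $x_1,\ldots,x_{j-1}$.

We first show that $x_i$ is watched when $x_j$ is created, for $i<j$. Since $T$ is attached to $K$, some chain inside $T$ leads from $x_i$ to a member of $K$. Let $y_0=x_i,\ldots,y_r$ be its members created before $x_j$. By $(*)$, $y_r$ survives the repair that creates $x_j$. No two of $y_0,\ldots,y_r$ are twins: if $y_u$ and $y_v$ were twins with $u<v$, then $y_{v-1}$ would be a parent of $y_u$ without being older than it. These $r+1$ versions therefore lie in distinct classes among the first $j-1$. So $r\le j-2\le k-2$, as required.

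Now suppose that $x_j$ has $p$ parents in $T$. It reads at least $(d-a-p)\beta$ symbols of versions outside $T\cup K$. The $p$ parents are versions of different nodes, so they lie in the classes of $p$ different $x_i$ with $i<j$. For these $i$, (G1) gives $\ov(x_i,x_j)=0$. For the other $j-1-p$ values of $i<j$, (G2) gives $\ov(x_i,x_j)\le\beta$. Hence at least $(d-a-p)\beta-(j-1-p)\beta=(d-a-j+1)\beta$ of the symbols are new.
\end{IEEEproof}

\subsection{Minimum read with optimal storage}
\begin{lem}\label{lem:schedule}
Suppose that $L=n-d>(d-1)\lambda_d$. There is a positive integer $\beta_0$ such that, for every multiple $\beta$ of $\beta_0$, a good schedule with $\alpha=\lambda_{n,d}\beta$ exists.
\end{lem}
\begin{IEEEproof}
Nodes repaired from the same helpers will read the blocks of a design that makes Step 3 of Theorem~\ref{thm:converse} tight. The designs for different helper sets will be placed at random relative to each other. Put $\lambda=\lambda_{n,d}$, so that $\lambda\le\lambda_d<L$. By Lemma~\ref{lem:theta},
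\begin{equation}\label{eq:eta}
\eta:=1-\sum_{j=1}^{d-1}\frac1{\lambda-j}\ge\frac1\lambda-\frac{d-1}L>0 .
\end{equation}
Take $\beta_0>2n^{d+2}/\eta^2$, divisible enough for the counts below to be integers.

\emph{Designs.} For $0\le j<d$, put $f=\lambda-j$ and $s=\lfloor L/f\rfloor$. Design $j$ has $f\beta$ points. Label $((s+1)f-L)\beta$ of them by $s$-subsets of $\{1,\ldots,L\}$, using each subset equally often. Label the other $(L-sf)\beta$ points in the same way by $(s+1)$-subsets. Block $\ell$ consists of the points whose label contains $\ell$. The label sizes add up to $L\beta$. By symmetry and the equality case of \eqref{eq:int}, each block has $\beta$ points and any two blocks share exactly $\theta(f)\beta$ points.

\emph{Tables.} The first time that a set $P$ of $d$ versions serves as the helper set, we make a table for it. Order $P$ from oldest to youngest as $z_{d-1},\ldots,z_0$, ordering initial versions arbitrarily among themselves. Within $P$, only $z_0,\ldots,z_{j-1}$ can have read from $z_j$. So there is a set $F_j$ of exactly $(\lambda-j)\beta$ symbols of $z_j$ that no member of $P$ has read. Identify $F_j$ with the points of design $j$ by a bijection, to be chosen below. Row $\ell$ of the table is the union over $j$ of block $\ell$ of design $j$. Assign the $L$ rows to the $L$ nodes outside $P$. Whenever one of these nodes is repaired from $P$, it reads its row.

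We choose the bijections so that each row shares at most $\beta$ symbols with each of the following sets:
\begin{itemize}
\item[(i)] the rows of every earlier table whose $d$ versions all survive the present repair;
\item[(ii)] the sets $S(x)$ for the versions $x$ watched at the present repair.
\end{itemize}
There are at most $n^{d+1}+nd^{k-1}\le2n^{d+1}$ such sets. Each has at most $\beta$ symbols in each $z_j$. Each also misses some $z_j$ altogether, because $P$ has not been used before.

Choose the $d$ bijections independently and uniformly. The size of the intersection of a given row with a given set is a sum of independent hypergeometric variables. The $j$th has mean at most $\beta/(\lambda-j)$, and at least one is zero. By \eqref{eq:eta}, the sum has mean at most $(1-\eta)\beta$. Its variance is at most its mean. By Chebyshev's inequality, it exceeds $\beta$ with probability at most $1/(\eta^2\beta)$. There are at most $2n^{d+2}$ pairs of a row and a set, so suitable bijections exist. We take the first suitable choice in some fixed order.

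\emph{Verification.} Condition (G1) holds by the choice of the $F_j$. For (G2), let $w$ have parent set $P$, and let $x$ be watched when $w$ is created. We may assume that $x$ is not initial. Let $P'$ be its parent set.

If $P'=P$, then either $x$ is a twin of $w$, or they read different rows of one table. In the latter case $\ov(x,w)=\beta\sum_j\theta(\lambda-j)=\beta$.

If the table of $P'$ was made after that of $P$, then the members of $P$ served as helpers both before and after that repair. They were survivors of it, so (i) gives $\ov(x,w)\le\beta$.

Suppose finally that the table of $P'$ was made first, and consider the repair at which the table of $P$ was made. If $x$ was created after this repair, the members of $P'$ survived it, and (i) applies. If $x$ was created before it, then $x$ was watched at it. This is our assumption if the repair is the one that creates $w$, and it follows from $(*)$ otherwise. So (ii) applies.
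\end{IEEEproof}

\begin{thm}\label{thm:ach}
Let $2\le k\le d$ and $n-d>(d-1)\lambda_d$; the latter holds whenever $n\ge8d^2/5$. For a suitable $\beta$ and every sufficiently large finite field, there is a linear code with $B=c\beta$ and $\alpha=\lambda_{n,d}\beta$. Hence $\lambda_{n,d}$ is the minimum of $\alpha/\beta$ over all codes with $B=c\beta$.

For arbitrary $n\ge d+1$, there is a linear code with $B=c\beta$ and $\alpha\le\lambda_d\beta$. No number smaller than $\lambda_d$ has this property for all $n$.
\end{thm}
\begin{IEEEproof}
Use the schedule of Lemma~\ref{lem:schedule}. Since $\alpha\ge d\beta$, Lemma~\ref{lem:fresh} gives
\[
\cut(K,T)\ge a\alpha+\sum_{j=1}^{k-a}(d-a-j+1)\beta\ge\sum_{i=0}^{k-1}(d-i)\beta=c\beta .
\]
Lemma~\ref{lem:linear} provides the code, and Theorem~\ref{thm:converse} shows that it is optimal. The condition $n\ge8d^2/5$ suffices because $\lambda_d<8d/5$.

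For arbitrary $n$, take a code for a larger number of nodes and keep only $n$ of them. Its ratio is at most $\lambda_d$ by Lemma~\ref{lem:theta}. The last claim follows from Theorem~\ref{thm:converse}, since $\lambda_{n,d}\to\lambda_d$.
\end{IEEEproof}

The designs make $\beta$ large, but they can be dropped at any fixed rational ratio $\lambda>\lambda_d$. At each repair, define the sets $F_j$ as above and choose a uniformly random $\beta$-subset of each. The overlap with a given watched version has mean at most $h(\lambda)\beta<\beta$. By Hoeffding's inequality, which also holds for sampling without replacement~\cite{hoeffding}, it exceeds $\beta$ with probability at most $\exp(-2(1-h(\lambda))^2\beta/d)$. Only $nd^{k-1}$ versions are watched. So for fixed $k$, $d$ and $\lambda$, a choice satisfying (G1) and (G2) exists at every repair with $\beta=O(\log n)$.

\subsection{The whole cut-set tradeoff with twice the storage}
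We now reduce the storage by letting one stored symbol stand for several positions of a good schedule.

\begin{thm}\label{thm:curve}
Let $2\le k\le d\le n-1$, and let the positive integers $\alpha\ge\beta$ and $B$ satisfy \eqref{eq:cutset}. For some positive integer $N$ and every sufficiently large finite field, there is a linear code with file size $NB$, storage at most $2N\alpha$ per node, and read at most $N\beta$ per helper. The statement is false if $2$ is replaced by a constant smaller than $e/(e-1)$.
\end{thm}
\begin{IEEEproof}
The last sentence follows from Theorem~\ref{thm:converse}, Lemma~\ref{lem:theta} and \eqref{eq:e}, applied at the MBR point with $d$ and then $n$ large.

The right side of \eqref{eq:cutset} is linear in $(\alpha,\beta)$ between consecutive integer values of $\alpha/\beta$, and it stops growing with $\alpha$ at $\alpha=d\beta$. Codes for separate files can be placed side by side. It therefore suffices to find, for each integer $1\le\ell\le d$ and some $\beta$, a schedule with storage $2\ell\beta$ and read at most $\beta$ such that
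\begin{equation}\label{eq:goal}
\cut(K,T)\ge\beta\sum_{i=0}^{k-1}\min\{\ell,d-i\}
\end{equation}
always holds. Lemma~\ref{lem:linear} then gives the code.

\emph{The schedule.} We shall choose a rational $\Lambda\ge8d/5$ and finitely many rationals $\gamma_1,\gamma_2,\ldots\ge0$ with
\[
\sum_t\gamma_t=2\ell,\qquad\sum_tt\gamma_t=\Lambda .
\]
Take a good schedule for $n$ nodes that reads $b$ out of $\Lambda b$ positions, and call these positions \emph{slots}. Such a schedule is obtained from Lemma~\ref{lem:schedule} by discarding nodes and adding slots that are never read.

Give each node $2\ell\beta$ actual symbols, with $\beta$ suitably divisible. For each $t$, label $\gamma_t\beta$ of them by $t$-tuples of that node's slots, using all $(\Lambda b)^t$ tuples equally often. A symbol is read whenever the good schedule reads a slot in its label. Any $ub$ slots of a node then correspond to exactly $\beta\Phi(u)$ symbols, where
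\[
\Phi(u)=\sum_t\gamma_t\big(1-(1-u/\Lambda)^t\big).
\]
On $[0,\Lambda]$ this function is non-decreasing and concave, with $\Phi(0)=0$ and $\Phi(u)\le\min\{u,2\ell\}$. In particular, each helper reads $\beta\Phi(1)\le\beta$ symbols.

\emph{The cuts.} Apply Lemma~\ref{lem:fresh} to the slots. For a version $z\notin T\cup K$, let $u_{z,j}b$ be the number of its slots read by at least one of $x_1,\ldots,x_j$. Then $u_{z,j}\le j$ and $\sum_z(u_{z,j}-u_{z,j-1})\ge d-a-j+1$. Put $\Delta_j=\Phi(j)-\Phi(j-1)\ge0$. By concavity,
\[
\Phi(u_{z,j})-\Phi(u_{z,j-1})\ge(u_{z,j}-u_{z,j-1})\Delta_j .
\]
Sum this over $z$ and $j$. The left side of \eqref{eq:goal}, minus its right side, is then at least $\beta G(k-a)$, where
\[
G(m)=2\ell a+\sum_{j=1}^m(d-a-j+1)\Delta_j-\sum_{i=0}^{a+m-1}\min\{\ell,d-i\}\qquad(0\le m\le d-a).
\]
With $r=d-a-m+1$, we have $G(m)-G(m-1)=r\,(\Delta_m-\min\{\ell/r,1\})$. The second factor is non-increasing in $m$, so the minimum of $G$ is at $m=0$ or $m=d-a$. Clearly $G(0)\ge0$. Also
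\[
G(d-a)=2\ell a+\sum_{u=1}^{d-a}\Phi(u)-\sum_{u=1}^d\min\{\ell,u\}.
\]
Since $\Phi\le2\ell$, it remains to choose $\Lambda$ and the $\gamma_t$ so that
\begin{equation}\label{eq:need}
\sum_{u=1}^d\Phi(u)\ge\sum_{u=1}^d\min\{\ell,u\}.
\end{equation}

\emph{The parameters.} In each case, the $\gamma_t$ not mentioned are zero.

If $\ell\ge4d/5$, take $\Lambda=\gamma_1=2\ell$. Then $\Phi(u)=u$, and \eqref{eq:need} holds.

If $2d/5\le\ell<4d/5$, take $\Lambda=8d/5$, $\gamma_1=4\ell-\Lambda$ and $\gamma_2=\Lambda-2\ell$. Then $\Phi(u)=u-\gamma_2u^2/\Lambda^2$. Put $y=d-\ell$. We have $\gamma_2=2y-2d/5\le5y^2/(2d)$ and $\sum_{u=1}^du^2\le d^2(d+1)/2$. Hence
\[
\sum_{u=1}^d(u-\Phi(u))\le\frac{125}{128}\cdot\frac{y^2(d+1)}{2d}\le\frac{y(y+1)}2=\sum_{u=1}^d(u-\min\{\ell,u\}),
\]
which is \eqref{eq:need}.

If $\ell<2d/5$, take $t=\lceil4d/(5\ell)\rceil\ge3$, $\gamma_t=2\ell$ and $\Lambda=2\ell t$. The function $g(u)=(1-u/\Lambda)^t$ is convex and non-negative on $[0,\Lambda]$. On $[0,1/2]$ it is at least $1-u/(2\ell)\ge1/2$. Therefore
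\[
\sum_{u=1}^dg(u)\le\int_{1/2}^{\Lambda}g(u)\,du\le\frac{2\ell t}{t+1}-\frac14 .
\]
The left side of \eqref{eq:need} is $2\ell d-2\ell\sum_ug(u)$, and the right side is $\ell d-\ell(\ell-1)/2$. Their difference is at least
\[
\ell\left[d-\ell\left(\frac{4t}{t+1}-\frac12\right)\right].
\]
By the choice of $t$, $d>\frac54(t-1)\ell$. Finally, $\frac54(t-1)\ge\frac{4t}{t+1}-\frac12$: both sides equal $5/2$ when $t=3$, and for $t\ge4$ the left side is at least $15/4$ while the right side is below $7/2$. So \eqref{eq:need} holds in this case too.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
For functional repair from arbitrary helpers, with $2\le k\le d$, we determined the least storage at which the read meets the cut-set limit, for all $n>d+(d-1)\lambda_d$. For every $n$, this storage is less than $e/(e-1)$ times that of the MBR point, and the constant is the best possible. Exact and functional repair need the same storage to minimize the download. To minimize the read, with data-independent positions, they need amounts whose ratio grows without bound with $n$. We also showed that doubling the storage removes the need for computation at the helpers along the entire cut-set tradeoff.

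Three questions remain open. The first is the exact minimum-read point for smaller $n$, where Theorem~\ref{thm:converse} holds but we have not matched it. The second is the best constant in Theorem~\ref{thm:curve}, which lies between $e/(e-1)$ and $2$. The third is to obtain these codes explicitly over small fields.

\end{document}
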